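# The Cost of Tree Duplication: AllReduce Schedule Size under Max-Min Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that shares bandwidth fairly does not let a collective library set the rates of its trees. DualColl works around this by running several copies of each tree. We ask how many copies are needed to reach a $1-\epsilon$ fraction of the optimal AllReduce throughput under tree-coupled max-min fairness, on a network of $m$ links, each with equal capacity in both directions.

For small $\epsilon$, we prove that the worst case is $\Theta(m/\epsilon)$ in two settings: packet spraying, and scheduler-chosen routes where each broadcast retraces the routes of its reduction. The lower bounds hold for every choice of trees and multiplicities.

If the scheduler chooses the routes and may broadcast along a different tree, then $O(m\log(1/\epsilon)+\epsilon^{-2}\log^3(1/\epsilon))$ copies always suffice. If capacities also differ by at most a factor $\kappa$, then $O(m\log m\log(1/\epsilon)+\kappa/\epsilon)$ copies suffice. For constant $\kappa\ge4$, this matches a lower bound of $\Omega(m+1/\epsilon)$ up to logarithmic factors.

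## 1 Introduction

The AllReduce operations of distributed training are often limited by network bandwidth. A throughput-optimal schedule divides the data among many trees and gives each tree its own rate. Such schedules are now well understood: DualColl [1] approximates the optimum on switched networks, and Yang [14] gives an exact formula and algorithm for scheduler-chosen routes.

In a deployed fabric, however, rates come from congestion control. Ballan and Cohen [1] model this by *tree-coupled max-min fairness*, and they emulate a prescribed rate by duplicating a tree. Every copy needs its own connections and buffers, so the number of copies is the price of lacking rate control. Their end-to-end analysis bounds this number by $O(m\log m/\epsilon^3)$. Starting from a basic optimal packing lowers it to $O(m/\epsilon)$.

Their analysis credits all copies with the same rate. Fair sharing can produce many different rates, so a better choice of trees might need far fewer copies. We show that the answer depends on how the reduce and broadcast phases are tied together.

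Our contributions, for small $\epsilon$ and symmetric link capacities, are as follows:

- **Duplication is optimal for simple trees.** If every broadcast reverses its reduction, routes included, then $\Omega(m/\epsilon)$ copies are needed in the worst case. Two ranks and capacities between 1 and 4 suffice to force this.

- **Duplication is optimal under packet spraying.** Here the same lower bound holds even with distinct reduce and broadcast trees. It extends to $\alpha$-fair sharing for every fixed $\alpha>0$.

- **Distinct trees with scheduler-chosen routes do much better.** When $m\ge\epsilon^{-2}\log^2(1/\epsilon)$, the number of copies per link falls from $\Theta(1/\epsilon)$ to $O(\log(1/\epsilon))$. For any constant bound $\kappa\ge4$ on the capacity ratio, the worst case is $m+1/\epsilon$ up to logarithmic factors.

The last result contrasts with a structural theorem of [1]: with explicit rates and scheduler-chosen routes, reducing and broadcasting on the same routed tree loses nothing. Under fair sharing, that restriction can enlarge the schedule by a factor of order $1/(\epsilon\log(1/\epsilon))$.

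Section 2 gives the model and states the theorems. Section 3 proves the lower bounds. Section 4 develops the new construction, and Section 5 adapts it to bounded capacity ratios. Section 6 discusses related work, and Section 7 concludes.

## 2 Model and DualColl Foundation

### 2.1 Networks and Tree Pairs

The network is a connected graph $G=(V\cup S,E)$ with $n=|V|\ge2$ ranks, a set $S$ of forwarding switches, and $m=|E|$ links. Link $e$ consists of two opposite directed edges, each of capacity $C_e>0$. The *capacity ratio* is $C_{\max}/C_{\min}$.

A *tree pair* consists of a spanning in-tree on $V$ (the reduce phase) and a spanning out-tree on $V$ (the broadcast phase) with a common root. Following [1], its logical edges are routed in one of two ways.

- Under *scheduler routing*, each logical edge follows a simple path chosen by the scheduler. The paths are part of the pair.
- Under *packet spraying*, each node divides a logical flow equally among its next hops on minimum-hop paths to the destination.

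Let $A_{a,P}$ be the load of pair $P$ on directed edge $a$ per unit of rate. We say that $P$ *uses* $a$ if $A_{a,P}>0$. With explicit rates, the best throughput is
$$\mathrm{OPT}=\max\Big\{\sum_P\lambda_P:\ \lambda\ge0,\ \sum_P A_{a,P}\lambda_P\le C_a\ \text{ for all } a\Big\}.$$

Under scheduler routing, a *simple tree* is a pair whose broadcast phase reverses its reduce phase, including the routes. A simple tree $T$ loads both directions of link $e$ by the same integer $A_{e,T}$, whatever its root. Simple trees attain $\mathrm{OPT}$ [1, Section 3].

### 2.2 Fair Throughput

A *schedule* is a finite multiset of pairs, called *copies*. All flows of one copy run at a common rate. A feasible rate vector is *max-min fair* if no copy's rate can be raised without lowering a rate that is no larger. This vector is unique and is computed by water-filling [1, Section 5.4]. The *fair throughput* of the schedule is the sum of its entries.

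A *bottleneck* of a copy is a saturated directed edge that it uses and that no faster copy uses. We need the standard characterization [2].

**Lemma 2.1 (Bottlenecks).** *A feasible rate vector is max-min fair if and only if every copy has a bottleneck.*

*Proof.* The edge that stops a copy during water-filling is a bottleneck for it. Conversely, raising a copy's rate forces another copy on its bottleneck to slow down, and that copy is no faster. ∎

### 2.3 Schedule Size

Call a schedule *$\epsilon$-optimal* if its fair throughput is at least $(1-\epsilon)\mathrm{OPT}$. In both theorems below, $m\ge18$ and $0<\epsilon\le1/2000$, and the implied constants are absolute.

**Theorem 2.2 (Optimality of duplication).** *Over networks with at most $m$ links, the worst-case size of a smallest $\epsilon$-optimal schedule is $\Theta(m/\epsilon)$ in each of the following settings:*

*(a) simple trees under scheduler routing, even with two ranks and capacity ratio at most 4;*

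*(b) arbitrary tree pairs under packet spraying.*

**Theorem 2.3 (Tree pairs under scheduler routing).** *Allow arbitrary tree pairs under scheduler routing.*

*(a) Every network with $m$ links has an $\epsilon$-optimal schedule of size*
$$O\big(m\log(1/\epsilon)+\epsilon^{-2}\log^3(1/\epsilon)\big).$$

*(b) If its capacity ratio is $\kappa$, it has one of size*
$$O\big(m\log m\,\log(1/\epsilon)+\kappa/\epsilon\big).$$

*(c) Some network with at most $m$ links and capacity ratio at most 4 requires size $\Omega(m+1/\epsilon)$.*

## 3 Optimality of Tree Duplication

The upper bounds in Theorem 2.2 come from the duplication scheme of [1]. Take a basic optimal packing $\lambda$, over simple trees in case (a). It has at most $2m$ positive entries. Put $r=\epsilon\,\mathrm{OPT}/(2m)$ and make $\lfloor\lambda_P/r\rfloor$ copies of each $P$, at most $2m/\epsilon$ in all. Running every copy at rate $r$ is feasible and yields at least $(1-\epsilon)\mathrm{OPT}$. Max-min fairness gives each copy at least that rate.

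### 3.1 Simple Trees

On the first edge to saturate, all copies have the same rate $r$. The traffic on each path through that edge is therefore a multiple of $r$. We build a gadget in which every candidate for this edge carries two paths whose traffic must be nearly, but not exactly, equal.

The gadget has two ranks $s,t$ and ten switches. It is the union of the following eight paths, each oriented *forward* from $s$ to $t$.

| Path | Nodes | Private link |
|---|---|---|
| $P_1$ | $s,x_1,y_1,z_1,t$ | $x_1y_1$ |
| $P_2$ | $s,x_2,y_1,z_1,t$ | $x_2y_1$ |
| $P_3$ | $s,x_2,y_2,z_3,t$ | $x_2y_2$ |
| $P_4$ | $s,x_3,y_2,z_3,t$ | $x_3y_2$ |
| $P_5$ | $s,x_1,y_3,z_1,t$ | $y_3z_1$ |
| $P_6$ | $s,x_1,y_3,z_2,t$ | $y_3z_2$ |
| $P_7$ | $s,x_3,y_4,z_2,t$ | $y_4z_2$ |
| $P_8$ | $s,x_3,y_4,z_3,t$ | $y_4z_3$ |

There are 18 links: eight private links and ten others, called *shared*. The table gives the following facts.

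1. The only forward $s$–$t$ paths are $P_1,\dots,P_8$. A private link lies on exactly one of them, and a shared link on at least two.
2. The private links form two paths, $x_1y_1x_2y_2x_3$ and $z_1y_3z_2y_4z_3$. Call their node sets $X$ and $Z$.
3. The shared links form three cuts: from $s$ to $X$, from $X$ to $Z$, and from $Z$ to $t$. Each $P_j$ crosses each cut once.

Fix $0<\delta\le1/36$ and let $f_j=1+j\delta$. The *reference flow* sends $f_j$ along $P_j$. Each shared link has capacity equal to its reference flow. The private link of $P_j$ has capacity $f_j+\delta$. All capacities lie between 1 and 4, and the optimum is $F=8+36\delta\le9$.

**Lemma 3.1 (One gadget).** *Any schedule of tree pairs on the gadget with fair throughput at least $F-\delta/3$ has at least $1/(16\delta)$ copies.*

*Proof.* With two ranks, each copy consists of an $s\to t$ path and a $t\to s$ path. Let $\phi_e$ be the net forward flow of the $s\to t$ paths on link $e$, at the fair rates. On each of the three cuts, the deficits $C_e-\phi_e$ are nonnegative and sum to at most $\delta/3$.

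Removing the private link $e$ of $P_j$ splits $X$ or $Z$ into two parts. Apply flow conservation on one part to the difference between $\phi$ and the reference flow. It shows that $\pm(\phi_e-f_j)$ is a sum of deficits from one cut minus a sum of deficits from the next. Hence
$$|\phi_e-f_j|\le\delta/3. \tag{1}$$
The $s\to t$ paths therefore leave at most $4\delta/3$ of capacity on every forward edge. The same argument applies to the $t\to s$ paths and the backward edges.

Let $r$ be the smallest fair rate. We claim that $r\le8\delta$. If an $s\to t$ path uses a backward edge, or a $t\to s$ path uses a forward edge, then its rate is at most $4\delta/3$, and the claim holds.

Otherwise every path is some $P_j$ or its reverse, and (1) bounds the total rate on $P_j$. Take a bottleneck of a copy of rate $r$. We assume it is a forward edge; the backward case is identical. By (1), no private link is saturated, so this edge lies on two paths $P_i\ne P_j$. Every copy using it has rate exactly $r$. Thus the total rates on $P_i$ and $P_j$ are integer multiples of $r$. By (1), they differ by at least $\delta/3$ and at most $8\delta$. This proves the claim.

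Finally, a bottleneck of a slowest copy has capacity at least 1, and each copy using it contributes at most $2r\le16\delta$. ∎

*Proof of Theorems 2.2(a) and 2.3(c).* Let $\delta=54\epsilon$. Join $w=\lfloor m/18\rfloor$ gadgets in parallel, so that they share only $s$ and $t$. Then $\mathrm{OPT}=wF$.

A simple tree lies within one gadget, so fair rates are determined separately in each gadget. An $\epsilon$-optimal schedule loses at most $9\epsilon w=\delta w/6$ in total. At least half of the gadgets therefore lose at most $\delta/3$ each. Lemma 3.1 gives at least $w/(32\delta)=\Omega(m/\epsilon)$ copies.

For arbitrary pairs, the same network needs at least $w$ copies, because each copy has rate at most 4. A single gadget needs $\Omega(1/\epsilon)$ copies by Lemma 3.1. The larger of these two bounds is $\Omega(m+1/\epsilon)$. ∎

With two ranks, a simple tree is just an undirected path. The proof thus also shows that $\Omega(m/\epsilon)$ max-min fair connections can be necessary to approximate an undirected maximum flow.

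### 3.2 Packet Spraying

For $\alpha>0$, *$\alpha$-fair* sharing [10] maximizes $\sum_P U(r_P)$ over feasible rates of the copies, where $U'(r)=r^{-\alpha}$. We write $\alpha=\infty$ for max-min fairness. The following lemma completes the proof of Theorem 2.2(b).

**Lemma 3.2 (Spraying lower bound).** *For every integer $w\ge1$ and $0<\epsilon\le1/12$, there is a packet-sprayed network with $6w+1$ links such that, for every $\alpha\in(0,\infty]$, any schedule with $\alpha$-fair throughput at least $(1-\epsilon)\mathrm{OPT}$ has at least $11^{-1/\alpha}\,w/(20\epsilon)$ copies.*

*Proof.* Let $\delta=12\epsilon$. The ranks are $u_0,\dots,u_w$ and $v$, and the switches are $s_0,\dots,s_{2w}$. The links are:

- $u_is_0$ for $0\le i\le w$;
- $u_0s_j$ and $s_jv$ for $1\le j\le2w$;
- $u_is_i$ for $1\le i\le w$.

Link $s_jv$ has capacity $1+\delta$ for $j\le w$ and capacity 1 for $j>w$. All other links have capacity $7w(w+1)$.

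Traffic between $u_0$ and $v$ spreads equally over the $2w$ links at $v$. For $i\ge1$, traffic between $u_i$ and $v$ passes only through $s_i$. Traffic among the $u_i$ avoids the links at $v$.

Every pair has a logical edge entering $v$ and one leaving it. Hence $\mathrm{OPT}\le2w+w\delta\le3w$. A pair has $2(w+1)$ logical edges, so only links at $v$ can saturate. The bound on $\mathrm{OPT}$ is attained by attaching $v$ as a leaf to $u_0$ at rate $2w$, and to each other $u_i$ at rate $\delta$.

Now consider a schedule with throughput $\Lambda\ge(1-\epsilon)\mathrm{OPT}\ge2w+3w\delta/4$. Let $x_i$ be the total rate on logical edge $u_i\to v$. The unit-capacity links give $x_0=2w(1-\tau)$ for some $\tau\ge0$. The other links at $v$ give $x_i\le\delta+\tau$ for $i\ge1$. Therefore
$$\Lambda\le\sum_{i\ge0}x_i\le2w+w\delta-w\tau,$$
so $\tau\le\delta/4$. It follows that
$$x_0\ge3w/2,\qquad x_i\le5\delta/4\quad(i\ge1). \tag{2}$$
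The same bounds hold for the logical edges leaving $v$.

Call a copy *special* if it has a logical edge between $v$ and some $u_i$ with $i\ge1$. Each special copy has rate at most $5\delta/4$. Every other copy contains $u_0\to v$, so the special copies have total rate $\sigma\ge\Lambda-2w\ge3w\delta/4$.

We claim that, for one of the logical edges $u_0\to v$ and $v\to u_0$, all copies containing it have rate at most $11^{1/\alpha}\cdot5\delta/4$.

For $\alpha=\infty$, take a bottleneck of a special copy. If it enters $v$, every copy containing $u_0\to v$ uses it. If it leaves $v$, every copy containing $v\to u_0$ uses it. The claim follows.

For finite $\alpha$, the KKT conditions give prices $y_a\ge0$, supported on saturated edges, with $r_P^{-\alpha}=\sum_aA_{a,P}y_a$. Call this sum the price of $P$. Let $Y$ be the total price of the edges entering $v$. By symmetry, assume it is at least the total price of those leaving $v$.

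A copy contains each of $u_0\to v$ and $v\to u_0$ at most twice, so these logical edges contribute at most $2Y/w$ to its price. By (2), the rate-weighted average price of the special copies is at most
$$\frac{2Y}{w}+\frac{(5\delta/4)\,2Y}{\sigma}\le\frac{16Y}{3w}.$$
Every copy containing $u_0\to v$ has price at least $Y/(2w)$. Its rate is thus at most $(32/3)^{1/\alpha}$ times that of some special copy. This proves the claim.

By (2), the copies in the claim have total rate at least $3w/4$. Their number is at least $11^{-1/\alpha}\cdot3w/(5\delta)$, as required. ∎

## 4 The Phase-Exchange Algorithm

From now on we use scheduler routing, normalize $\mathrm{OPT}=1$, and root all simple trees at one fixed rank.

Two identical copies of rate $r$ can be merged into one of rate $2r$. Repeated merging would shrink a schedule quickly, but a tree with an odd number of copies leaves one behind. Nothing in the network need hold that leftover copy at rate $r$.

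Exchanging phases solves this problem. Suppose $T$ uses a saturated link that holds it at rate $r$, and $T'$ is a leftover copy. Replace them by two pairs. One reduces along $T$ and broadcasts along $T'$; the other reduces along $T'$ and broadcasts along $T$. No load changes, and both pairs now use the saturated link.

### 4.1 Framework

The algorithm keeps $N_i$ *active* copies of each of $k$ simple trees $T_1,\dots,T_k$. All active copies have a common rate $r$. A *frozen* copy keeps the rate at which it was frozen. Let $M$ be the total rate of all copies. The rates remain feasible throughout, so $M\le1$.

We divide the active copies of $T_i$ into *bundles*: $\lfloor N_i/2\rfloor$ bundles of two copies, and one bundle of a single copy if $N_i$ is odd.

> **Algorithm 1 (Phase exchange).**
> *Input:* active copies that are feasible at rate $r=r_0$, a stopping rate $r_1$, and an optional rule for dropping bundles.
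>
> While $r<r_1$ and an active copy exists, apply the first applicable step.
>
> 1. **Merge.** If every $N_i$ is even, halve every $N_i$ and double $r$.
> 2. **Freeze.** If $g\ge1$ active copies use a saturated link $e$, freeze all of them. Then choose $g$ trees with odd active count, or all such trees if there are fewer. Freeze one copy of each, and call these copies *passengers*.
> 3. **Drop.** If the drop rule selects a bundle, delete it.
> 4. **Raise.** Increase $r$ until step 2 or 3 applies, or until $r=r_1$.

**Lemma 4.1 (Realization).** *The final copies can be converted into a schedule of the same size with fair throughput at least $M$.*

*Proof.* Finish by ordinary water-filling: raise $r$ and freeze copies on saturated links, without passengers, until none is active. This does not decrease $M$.

Consider a freeze at link $e$ and rate $r$. After it, all copies using $e$ are frozen, so both directions of $e$ stay saturated. Since $r$ never decreases, none of these copies has rate above $r$.

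Match each passenger of this freeze to a different one of its $g$ copies that use $e$, and exchange their phases. Do this for every freeze. Each phase keeps its rate, so all directed loads are unchanged.

Every pair arising from the freeze at $e$ contains a phase of a tree that uses $e$. It therefore uses a direction of $e$, which is saturated and carries no faster pair. By Lemma 2.1, these rates are the max-min fair rates. ∎

The merges divide the execution into *rounds* $0,1,2,\dots$. In round $j$ we have $r\ge2^jr_0$.

**Lemma 4.2 (Counting).** *If the last freeze of a round occurs at link $e$ and rate $r$, then the round freezes at most $2k+C_e/r$ copies. At termination, at most $1/r_1$ copies are active.*

*Proof.* Within a round, no even count becomes odd, and each passenger makes an odd count even. The round thus has at most $k$ passengers.

A freeze with fewer than $g$ passengers makes all counts even and ends the round. Hence every freeze but the last freezes exactly twice as many copies as it has passengers. For the last freeze, $gr\le C_e$, because the loads $A_{e,T}$ are integers. This proves the first statement. The second follows from $M\le1$. ∎

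It remains to avoid freezes at links where $C_e/r$ is large. We do so by dropping bundles.

### 4.2 Balanced Trees

We first ensure that no single tree is too heavy on any link. Put $L=\log_2(m/\epsilon)$.

**Lemma 4.3 (Balanced packing).** *There is a feasible packing of value at least $1-\epsilon$ with at most $m$ simple trees, each satisfying $A_{e,T}\le6C_e+L$ for all $e$.*

*Proof.* We use swap rounding [3, Theorem 1.1 and Corollary 1.2]. For any point $x$ in the spanning-tree polytope of a multigraph, it gives a random spanning tree with edge marginals $x$. The number $W$ of chosen edges in any fixed set satisfies
$$\Pr[W\ge(1+\gamma)\mu]\le\left(\frac{\exp(\gamma)}{(1+\gamma)^{1+\gamma}}\right)^{\mu}\qquad(\gamma\ge0,\ \mu\ge\mathbb EW).$$
In particular, $\Pr[W\ge t]\le2^{-t}$ for $t\ge6\,\mathbb EW$.

Take an optimal packing of simple trees, and regard its routes as the edges of a multigraph on $V$. Its rates sum to 1, so it defines such a point $x$. The random tree $T$ satisfies $\mathbb EA_{e,T}\le C_e$. Since routes are simple paths, $A_{e,T}$ counts the chosen edges in a fixed set. Hence $\Pr[A_{e,T}\ge6C_e+L]\le\epsilon/m$.

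Give each tree that satisfies all $m$ bounds a rate equal to its probability. This packing is feasible and has value at least $1-\epsilon$. A basic optimal packing over these trees uses at most $m$ of them. ∎

### 4.3 Throughput and Schedule Size

*Proof of Theorem 2.3(a).* We construct a $4\epsilon$-optimal schedule; replacing $\epsilon$ by $\epsilon/4$ gives the theorem. Set
$$D=12+2L,\qquad B=\frac{2D\ln(5m)}{\epsilon^2},\qquad\theta=\frac{\epsilon B}{D},\qquad r_0=\frac\epsilon m,\qquad r_1=\frac1{m+B}.$$
Take the packing $\lambda$ of Lemma 4.3 and start with $N_i=\lfloor(1-\epsilon)\lambda_i/r_0\rfloor$. Let $\ell_e$ be the current load of link $e$ divided by $C_e$. Initially,
$$\ell_e\le1-\epsilon,\qquad M\ge(1-\epsilon)^2-mr_0\ge1-3\epsilon.$$

**The drop rule.** Call link $e$ *wide* if $C_e>Br$. Let $\beta_e=12+2L/C_e$, and define
$$\Phi_e=\exp\!\Big(\theta(\ell_e-1+\epsilon)-\tfrac12\theta^2\beta_er\Big),\qquad
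\Phi=\frac{1-M}{\epsilon}+\frac1m\sum_{e\text{ wide}}\Phi_e.$$
All terms are nonnegative, and initially $\Phi\le4$. The rule selects any bundle whose deletion does not increase $\Phi$.

We also pause a raise whenever a link ceases to be wide. This happens at most $m$ times, and between pauses all quantities vary continuously. Merges, freezes and drops reduce the number of active copies, so the algorithm terminates.

**The potential never increases.** A freeze leaves $\Phi$ unchanged. A merge preserves $M$ and all loads and increases $r$, so it cannot increase $\Phi$. Neither can a drop, or a link ceasing to be wide.

Consider a raise. Let $\Delta_b$ denote the change that deleting bundle $b$ would cause. We claim that
$$r\,\frac{d\Phi}{dr}+\sum_b\Delta_b\Phi\le0. \tag{3}$$
The term $(1-M)/\epsilon$ contributes zero, because both $r\,dM/dr$ and $-\sum_b\Delta_bM$ equal the total active rate.

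For a wide link $e$, let $a_b$ be the contribution of bundle $b$ to $\ell_e$. Lemma 4.3 gives $a_b\le\beta_er$, and feasibility gives $\sum_ba_b\le1$. Using $\exp(-x)-1+x\le x^2/2$ for $x\ge0$, we obtain
$$\begin{aligned}
r\,\frac{d\Phi_e}{dr}+\sum_b\Delta_b\Phi_e
&=\Phi_e\Big(\sum_b\big(\theta a_b+\exp(-\theta a_b)-1\big)-\tfrac12\theta^2\beta_er\Big)\\
&\le\tfrac12\theta^2\,\Phi_e\Big(\sum_ba_b^2-\beta_er\Big)\le0.
\end{aligned}$$
This proves (3). During a raise no drop applies, so every $\Delta_b\Phi$ is positive and $d\Phi/dr<0$. Thus $\Phi\le4$ throughout.

**Throughput.** The bound $\Phi\le4$ gives $M\ge1-4\epsilon$. Lemma 4.1 realizes at least this throughput under fair sharing.

**Size.** While $r<r_1\le1/B$, every wide link satisfies $\beta_er\le D/B$. If such a link were saturated, then
$$\Phi_e\ge\exp\!\Big(\theta\epsilon-\frac{\theta^2D}{2B}\Big)=\exp\!\Big(\frac{\epsilon^2B}{2D}\Big)=5m,$$
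contradicting $\Phi\le4$. Hence every freeze in Algorithm 1 has $C_e/r\le B$.

Since $r_1/r_0\le1/\epsilon$, at most $\lceil\log_2(1/\epsilon)\rceil$ rounds contain a freeze. By Lemma 4.2, the schedule has at most
$$(2m+B)\lceil\log_2(1/\epsilon)\rceil+m+B$$
copies. If $m\le\epsilon^{-3}$, then $B=O(\epsilon^{-2}\log^2(1/\epsilon))$. Otherwise $B=O(m^{2/3}\log^2m)=O(m)$. The stated bound follows. ∎

## 5 Extension to Bounded Capacity Ratios

When capacities are comparable, we can start at a rate proportional to $\epsilon C_{\min}$ and dispense with drops. This requires an integral packing. The next lemma is an integral counterpart of Yang's formula [14, Theorem 4.2]. Its proof uses the splitting-off method of Lovász [8].

**Lemma 5.1 (Even capacities).** *If all capacities are even integers and simple trees can be packed fractionally with value at least an integer $q$, then $q$ simple trees can be packed at unit rate.*

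*Proof.* Replace each link by as many parallel edges as its capacity. Let $d(X)$ count the edges leaving a node set $X$. For $Q\subseteq V$, put
$$f(Q)=\min\{d(X)/2:X\cap V=Q\}.$$
This function is integer-valued and submodular, and $f(V)=0$.

Given a partition $Q_1,\dots,Q_p$ of $V$, each tree has at least $p-1$ routes between different parts. Each such route crosses the minimum cuts of both its end parts. Hence
$$\sum_if(Q_i)\ge q(p-1). \tag{4}$$

Choose a coordinatewise minimal $\pi\in\mathbb Z^V$ with $\pi(Q)\ge q-f(Q)$ for every nonempty $Q$. By minimality, every rank lies in a set where equality holds. By submodularity, the union of two intersecting such sets is another one. The maximal ones therefore partition $V$, and (4) gives $\pi(V)\le q$. The constraint for $Q=V$ then gives $\pi(V)=q$.

Define $h(X)=2\max\{\pi(X\cap V),\pi(V\setminus X)\}$ if $X$ contains some but not all ranks, and $h(X)=0$ otherwise. Then $d\ge h$, and both functions take even values. Moreover,
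$$h(X)+h(Y)\le\max\{h(X\cap Y)+h(X\cup Y),\ h(X\setminus Y)+h(Y\setminus X)\}. \tag{5}$$
To see this, consider the four regions determined by $X$ and $Y$. If one contains no rank, one of the two expressions equals the left side. Otherwise, since (5) is unchanged by complementing $X$ or $Y$, assume $h(X)=2\pi(X\cap V)$ and $h(Y)=2\pi(Y\cap V)$. Additivity of $\pi$ then shows that the first expression suffices.

We now remove the switches while preserving $d\ge h$. Let $st$ be an edge at a switch $s$. Call $X$ *critical* if $t\in X$, $s\notin X$, and $d(X)=h(X)$. For critical $X$ and $Y$, the edge $st$ gives
$$d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X)+2.$$
Thus the first expression in (5) is at least $d(X)+d(Y)$. Submodularity of $d$ now shows that $X\cup Y$ is critical.

If critical sets exist, let $X$ be their union. Some neighbor $u$ of $s$ lies outside $X$, since otherwise $d(X\cup\{s\})<d(X)=h(X\cup\{s\})$. If no critical set exists, let $su$ be any other edge at $s$, which exists because degrees are even.

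Replace $st$ and $su$ by an edge $tu$, discarding it if it is a loop. This lowers $d$ by 2 on sets that contain $t$ and $u$ but not $s$, and on their complements. It changes no other value. None of the former sets is critical, so $d\ge h$ is preserved, and degrees stay even.

Repeat until all switches are isolated. The resulting multigraph on $V$ satisfies
$$\sum_id(Q_i)\ge\sum_i2\big(q-\pi(Q_i)\big)=2q(p-1)$$
for every partition with $p\ge2$ parts. By the Tutte–Nash-Williams theorem [11, 13], a multigraph with at least $q(p-1)$ edges across every partition into $p$ parts has $q$ edge-disjoint spanning trees. Expand their edges back into walks, and shorten the walks to paths. ∎

*Proof of Theorem 2.3(b).* Again $\mathrm{OPT}=1$. Connecting consecutive ranks along a depth-first tour of a spanning tree of $G$ gives a simple tree with all loads at most 2. Hence $C_{\min}\le2$. Set
$$r_0=\max\{\epsilon/m,\ \epsilon C_{\min}/2\}\le\epsilon,\qquad r_1=1/m.$$
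We first find a feasible start at rate $r_0$ with $M\ge1-2\epsilon$ and $k=O(m\log m)$ distinct trees.

If $r_0=\epsilon/m$, round a basic optimal packing down to multiples of $r_0$.

Otherwise use the even capacities $2\lfloor C_e/(2r_0)\rfloor\ge(1-\epsilon)C_e/r_0$. Lemma 5.1 gives $\lfloor(1-\epsilon)/r_0\rfloor$ trees that are feasible at rate $r_0$, so $M\ge1-2\epsilon$.

To limit the number of distinct trees, we use a theorem of Eisenbrand and Shmonin [5]. It states that a nonnegative integer combination of vectors in $\mathbb Z^d$, with entries at most $H$ in absolute value, can be rewritten as such a combination of at most $2d\log_2(4dH)$ of them. Apply it to the vectors $((A_{e,T})_{e\in E},1)$, whose entries are at most $n-1\le m$. This preserves all loads and the number of copies, and leaves $k=O(m\log m)$ distinct trees.

Run Algorithm 1 without drops. Then $M$ never decreases, so Lemma 4.1 gives a $2\epsilon$-optimal schedule. By Lemma 4.2, its size is at most
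$$2k\lceil\log_2(1/\epsilon)\rceil+\sum_{j\ge0}\frac{C_{\max}}{2^jr_0}+m
\le2k\lceil\log_2(1/\epsilon)\rceil+\frac{4\kappa}{\epsilon}+m.$$
Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

## 6 Related Work

**Tree packing for collectives.** ForestColl [15] constructs optimal AllGather forests and can also optimize for a fixed number of equal-rate trees. Yang [14] determines the optimal AllReduce throughput with forwarding switches and attains it with $m^{1+o(1)}$ weighted trees. Both works assign rates explicitly. Theorem 2.2(a) shows that, for simple trees under fair sharing, no size bound independent of the accuracy is possible.

**Routing under fair sharing.** Kleinberg, Rabani and Tardos [7] study the choice of routes under max-min fairness. Harks, Hoefer, Schewior and Skopalik [6] study routing games with progressive filling. For $K$ connections with common endpoints, they obtain a tight factor $2-1/K$ against the best flow on $K$ paths. We instead ask how large $K$ must be to approach the unrestricted optimum. Giving a transfer the share of several connections is an older idea, used for example in MulTCP [4].

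**Rounding techniques.** Lemma 4.3 applies swap rounding in the way that [3] applies it to packing constraints. The potential in Section 4.3 is a pessimistic estimator in the style of Raghavan [12]. Clearing odd counts before doubling resembles bit-by-bit rounding in discrepancy theory [9]. The new step here is the phase exchange, which lets the network itself hold leftover copies at their rates.

**DualColl.** The closest work is that of Ballan and Cohen [1]. Tree-coupled fairness, tree pairs, the spraying model and the duplication scheme are all taken from their paper. We know of no earlier lower bound on schedule size in their model, and of no general upper bound below $O(m/\epsilon)$.

## 7 Conclusion

In the worst case, duplicating a basic optimal packing is optimal up to a constant factor, both for simple trees and under packet spraying. With scheduler-chosen routes and distinct reduce and broadcast trees, $O(\log(1/\epsilon))$ copies per link suffice once $m\ge\epsilon^{-2}\log^2(1/\epsilon)$. Our upper bounds concern schedule size; we have not analyzed running time.

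Three questions remain. We do not know whether the factor $\log(1/\epsilon)$ is necessary. For unbounded capacity ratios, the additive term lies between $1/\epsilon$ and roughly $1/\epsilon^2$. Finally, the oracle of [1] may keep one logical tree while routing its two directions independently. Theorem 2.2(a) does not cover this intermediate class, and our upper bounds cover it only for two ranks.
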